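\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{center}
\large A short proof of Burichenko's theorem on multiplication \\
of $3\times3$ matrices with group $S_4\times S_3$
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
V.\,P.~Burichenko showed that a bilinear algorithm for multiplying complex
$3\times3$ matrices needs at least $24$ multiplications if it is invariant
under the group $S_4\times S_3$ generated by conjugations by signed
permutation matrices, the cyclic shift, and the transposition symmetry. His
proof rests on a classification of orbits into $44$ types. We give a short
self-contained proof that looks at a single orbit: this orbit has at least
$18$ elements, and at least $6$ further terms are needed. A small addition to
the argument gives the same bound for the subgroup $S_4\times Z_3$ obtained
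by omitting the transposition symmetry.

({\em MSC classification 68Q25, 20C}).
\end{abstract}

{\bf 1. Introduction.}\ \ This article deals with matrix multiplication
algorithms that have a prescribed symmetry group. Its purpose is to give a
simple proof of the main theorem of Burichenko's articles [1] and~[2], where
the motivation and the history of the question can be found. We begin by
stating the theorem in terms of groups and tensors.

Put $M=M_3({\mathbb C})$. We write $e_{ij}$ for the matrix units, $x_{ij}$
for the entries of a matrix $x$, and $x^t$ for its transpose. Matrix
multiplication is encoded by
$$ {\mathcal T}=\sum_{i,j,k=1}^3 e_{ij}\otimes e_{jk}\otimes e_{ki}
   \in M^{\otimes3}. $$
The signed permutation matrices of size $3$ and determinant $1$ form a group
$A\cong S_4$. It acts on $M$ by conjugation, and on $M^{\otimes3}$ by
conjugating the three factors simultaneously. The maps
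$$ \sigma(x\otimes y\otimes z)=z\otimes x\otimes y,\qquad
   \rho(x\otimes y\otimes z)=y^t\otimes x^t\otimes z^t $$
generate a group $B\cong S_3$ that commutes with $A$. The group
$G=A\times B$, of order $144$, fixes ${\mathcal T}$.

By a {\em decomposition} of ${\mathcal T}$ we mean a finite set
${\mathcal P}$ of {\em decomposable} tensors $x\otimes y\otimes z$ with sum
${\mathcal T}$; its {\em length} is $|{\mathcal P}|$. We always discard zero
terms. (The proofs below also work if repeated terms are allowed.)
\smallskip

{\bf Theorem 1} (Burichenko). {\em Every $G$-invariant decomposition of
${\mathcal T}$ has length at least $24$.}
\smallskip

Thus the length $23$ of Laderman's algorithm [3] cannot be reached with this
group. The only earlier proof known to us has two stages. In [1] the subgroups
of $G$ of index $\leq18$ are listed, and the corresponding orbits of
decomposable tensors are sorted into $44$ parametrized types. In [2] these
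types are excluded by computing orbit sums in a basis of the $12$-dimensional
space of invariants.

We need neither stage. We choose one term of the decomposition on which a
certain linear form does not vanish. Its stabilizer in a Klein four-group has
order $1$, $2$ or $4$, and these three cases show that its orbit has at least
$18$ elements. The third factors of the terms outside the orbit then turn out
to span a space of dimension at least~$6$.

Two ideas are taken from [2]. Our linear form is a variant of the comparison
of the coefficients at $e_{12}\otimes e_{21}\otimes e_{11}$ and
$e_{21}\otimes e_{12}\otimes e_{11}$ made in [2, Lemma~13]. The remark that an
orbit of length $18$ leaves room for only five more terms is used in
[2, Propositions 9, 11, 12], where coefficients similar to those in our
Proposition~5 are examined. Bounding the number of terms by the dimension of
the span of their factors is a standard device. No result of [1] or [2] is
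used in our proofs.

The symmetry $\rho$ is needed at one step only, and at the cost of a short
additional argument it can be dropped. Put
$G_0=A\times\langle\sigma\rangle\cong S_4\times Z_3$, a group of order $72$.
\smallskip

{\bf Theorem 2.} {\em Every $G_0$-invariant decomposition of ${\mathcal T}$
has length at least $24$.}
\smallskip

Grochow and Moore [4, Section 4] constructed $G_0$-invariant decompositions of
length $25$ (their matrices for $S_4$ agree with ours up to sign). So the
least length for $G_0$ is $24$ or $25$; we do not decide which. A
decomposition of length $23$ with the smaller group $Z_4\times Z_3$ is given
in~[5].

Theorem 1 is proved in Sections 2--4. Section 5 is needed only for Theorem~2.
\medskip

{\bf 2. Tensors with a short orbit.}\ \ An element $a\in A$ takes the $i$-th
unit vector to $\varepsilon_i$ times the $\overline ai$-th one, where
$\varepsilon_i=\pm1$ and $\overline a\in S_3$. Hence
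$$ ae_{ij}a^{-1}=\varepsilon_i\varepsilon_j\,
   e_{\overline ai,\overline aj}\,. \eqno(1) $$
The homomorphism $a\mapsto\overline a$ maps $A$ onto $S_3$. Its kernel is
$C=\{1,c_1,c_2,c_3\}$, where $c_k$ is the diagonal matrix with $1$ in the
$k$-th place and $-1$ in the other two.

Let $D$ be the space of diagonal matrices. For $\{i,j,k\}=\{1,2,3\}$ put
$L_k=\langle e_{ij},e_{ji}\rangle_{\mathbb C}$, so that
$$ M=D\oplus L_1\oplus L_2\oplus L_3\,. \eqno(2) $$
The following facts are read off from (1).
\begin{itemize}
\item An element $a\in A$ permutes the diagonal entries of a matrix according
to $\overline a$, and takes $L_k$ to $L_{\overline ak}$.
\item The element $c_k$ acts as $1$ on $D\oplus L_k$ and as $-1$ on
$L_i\oplus L_j$. So the summands in (2) are the common eigenspaces of $C$.
\item If $\overline a=(ij)$, then $a$ acts on $L_k$ as
$u\mapsto\varepsilon_i\varepsilon_ju^t$.
\end{itemize}
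Note also that if $a\in A$ fixes a nonzero tensor $x\otimes y\otimes z$, then
$x$, $y$ and $z$ are eigenvectors of $a$.
\smallskip

{\bf Lemma 3.} {\em Let $w=x\otimes y\otimes z\ne0$, where $x$ and $y$ are
not proportional, and let $|G_0w|\leq23$. Then one of the following holds.

{\rm(i)} Each of $x,y,z$ is fixed by an element $a\in A$ (the same for all
three) such that $\overline a$ is a $3$-cycle.

{\rm(ii)} $|G_0w|=18$, and $w$ is fixed by $c_k$ and by an element $a\in A$
with $\overline a=(ij)$, where $\{i,j,k\}=\{1,2,3\}$.

{\rm(iii)} Each of $x,y,z$ lies in one of the summands of {\rm(2)}.}
\smallskip

{\bf Proof.} Let $H$ be the stabilizer of $w$ in $G_0$. Then $|H|\geq4$,
because $72/3>23$. Also $\sigma\notin H$, because $x$ and $y$ are not
proportional. Consider the homomorphism $H\to S_3$,
$a\sigma^m\mapsto\overline a$. If $c\sigma^m\in H$ with $c\in C$, then
$\sigma^m=(c\sigma^m)^4\in H$, so $\sigma^m=1$. Hence the kernel is $H\cap C$.

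Let $|H\cap C|=1$. Since $|H|\geq4$, the group $H$ maps isomorphically onto
$S_3$. It has no quotient of order $3$, so $H\leq A$. Then $H$ acts on each of
the lines spanned by $x$, $y$, $z$, and its commutator subgroup acts on them
trivially. This gives (i).

Let $H\cap C=\{1,c_k\}$. This subgroup is normal in $H$, so the image of $H$
in $S_3$ fixes $k$. Since $|H|\geq4$, the image is $\langle(ij)\rangle$ and
$|H|=4$. Again $H\leq A$, and we get (ii).

Finally, if $C\leq H$, then $x,y,z$ are common eigenvectors of $C$, which
is (iii). \hfill $\square$
\medskip

{\bf 3. A long orbit and its complement.}\ \ Define a linear form $\varphi$
on $M^{\otimes3}$ by
$$ \varphi(x\otimes y\otimes z)=(x_{12}y_{21}-x_{21}y_{12})(z_{11}-z_{22}). $$

{\bf Proposition 4.} {\em Let $w=x\otimes y\otimes z$, where
$\varphi(w)\ne0$ and $|G_0w|\leq23$. Then $|Gw|\geq18$, and $w$ satisfies one
of the following conditions:

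{\rm(a)} $x,y,z\in D\oplus L_3$;

{\rm(b)} $x$ and $y$ have zero diagonal, and there is $\varepsilon=\pm1$ such
that $z_{pq}=\varepsilon z_{qp}$ for all $p\ne q$.}
\smallskip

{\bf Proof.} Since $\varphi(w)\ne0$, the $L_3$-components of $x$ and $y$ are
linearly independent, and $z_{11}\ne z_{22}$. So Lemma~3 applies, and case (i)
is impossible.

In case (ii) we have $|Gw|\geq|G_0w|=18$. The matrices $x,y,z$ are
eigenvectors of $c_k$, and $z$ has a nonzero diagonal, so $z\in D\oplus L_k$.
Recall that $x$ and $y$ have nonzero $L_3$-components. If $k=3$, this gives
$x,y\in D\oplus L_3$, and (a) holds. If $k\ne3$, it gives
$x,y\in L_i\oplus L_j$. Moreover, $z$ is an eigenvector of $a$, which acts on
$L_k$ as transposition up to sign. Hence the $L_k$-component of $z$ is
symmetric or skew-symmetric, and (b) holds.

In case (iii) we have $x,y\in L_3$ and $z\in D$, so (a) holds. An element of
$G$ that fixes $w$ must preserve $L_3$ and keep the diagonal factor in the
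third position. So it lies in the group $P\times\langle\rho\rangle$ of order
$16$, where $P=\{a\in A\mid \overline a3=3\}$. The matrix
$s=-(e_{12}+e_{21}+e_{33})$ belongs to $P$ and acts on $L_3$ as transposition.
Therefore
$$ s\rho\,w=y\otimes x\otimes szs^{-1}\ne w. $$
Thus the stabilizer of $w$ in $G$ has order at most $8$, and $|Gw|\geq18$.
\hfill $\square$
\smallskip

{\bf Proposition 5.} {\em Let $X$ be $G$ or $G_0$, let ${\mathcal P}$ be an
$X$-invariant decomposition of ${\mathcal T}$, and let $w\in{\mathcal P}$
satisfy {\rm(a)} or {\rm(b)}. Then $|{\mathcal P}\setminus Xw|\geq6$.}
\smallskip

{\bf Proof.} Let $U\subseteq M$ be the span of the third factors of the
tensors in ${\mathcal P}\setminus Xw$. It is $A$-invariant, and it is enough
to show that $\dim U\geq6$. For any indices $i,j,k$, the linear map
$$ f_{ijk}\colon M^{\otimes3}\to M,\qquad
   u\otimes v\otimes r\mapsto u_{ij}v_{jk}\,r, $$
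takes ${\mathcal T}$ to $e_{ki}$. So if $f_{ijk}$ vanishes on $Xw$, then
$e_{ki}\in U$.

Suppose that (a) holds. For each tensor of $Xw$ there is an $m$ such that all
its factors lie in $D\oplus L_m$. Hence $f_{ijk}$ vanishes on $Xw$ whenever
$i,j,k$ are distinct, and $U$ contains the six off-diagonal matrix units.

Suppose that (b) holds. Each tensor of $Xw$ has two factors with zero
diagonal, so $f_{iii}$ vanishes on $Xw$ for every $i$. Thus $D\subseteq U$.
Each tensor of $Xw$ also has a factor whose $(p,q)$ entry is $\varepsilon$
times its $(q,p)$ entry for all $p\ne q$, since this property is preserved by
$A$ and by transposition. So the linear form
$$ u\otimes v\otimes r\mapsto (u_{12}-\varepsilon u_{21})
   (v_{23}-\varepsilon v_{32})(r_{31}-\varepsilon r_{13}) $$
vanishes on $Xw$. Its value on ${\mathcal T}$ is $1$, the only contribution
coming from $e_{12}\otimes e_{23}\otimes e_{31}$. Therefore some tensor of
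${\mathcal P}\setminus Xw$ has a non-diagonal third factor, and $U\ne D$.
Being $C$-invariant, $U$ is the sum of its intersections with the summands
of~(2). So $U\cap L_k\ne0$ for some $k$, and then for all $k$, because $A$
permutes the $L_k$ transitively. Hence $\dim U\geq3+3=6$.
\hfill $\square$
\medskip

{\bf 4. The proof of Theorem 1.}\ \ Suppose that ${\mathcal P}$ is a
$G$-invariant decomposition with $|{\mathcal P}|\leq23$. The terms
$e_{12}\otimes e_{21}\otimes e_{11}$ and $e_{21}\otimes e_{12}\otimes e_{22}$
of ${\mathcal T}$ each contribute $1$ to $\varphi({\mathcal T})$, and the other
terms contribute $0$. So $\varphi({\mathcal T})=2$, and there is
$w\in{\mathcal P}$ with $\varphi(w)\ne0$. By Propositions 4 and 5,
$$ |{\mathcal P}|=|Gw|+|{\mathcal P}\setminus Gw|\geq18+6=24, $$
a contradiction. \hfill $\square$
\medskip

{\bf 5. The proof of Theorem 2.}\ \ Suppose that ${\mathcal P}$ is a
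$G_0$-invariant decomposition with $|{\mathcal P}|\leq23$. We shall find $15$
tensors in ${\mathcal P}$ whose factors all have trace zero.

As before, take $w=x\otimes y\otimes z\in{\mathcal P}$ with $\varphi(w)\ne0$.
Propositions 4 and 5 give $|G_0w|\leq17$. So we are in case (iii) of the proof
of Proposition~4: $x,y\in L_3$, $z\in D$, and the stabilizer of $w$ in $G_0$
lies in the group $P$ of order $8$. Since $|G_0w|\leq17$, the stabilizer is the
whole of $P$, and $|G_0w|=9$. In particular $sw=w$. The matrices $x$ and $y$
are independent eigenvectors of $s$ in $L_3$, so their eigenvalues are $1$ and
$-1$ in some order. Hence $szs^{-1}=-z$ and ${\rm tr}\,z=0$.

Next, put $\kappa(u)=(u_{23}-u_{32},\,u_{31}-u_{13},\,u_{12}-u_{21})$, and
consider the linear form
$$ u\otimes v\otimes r\mapsto\det(\kappa(u),\kappa(v),\kappa(r)). $$
On $e_{ij}\otimes e_{jk}\otimes e_{ki}$ it equals $1$ if $i,j,k$ are distinct
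and $0$ otherwise, so on ${\mathcal T}$ it equals $6$. Hence there is
$w'\in{\mathcal P}$ such that the skew-symmetric parts of its factors form a
basis of the space of skew-symmetric matrices. It has no diagonal factor, so
$w'\notin G_0w$ and $|G_0w'|\leq14$.

Apply Lemma 3 to $w'$. Case (ii) is excluded by the length of the orbit. In
case (i) the element $a$ would fix every skew-symmetric matrix, whereas it
takes $L_3$ to another $L_k$. So (iii) holds, and the factors of $w'$ lie in
$L_1$, $L_2$, $L_3$, one in each. Thus they have trace zero. An element of $A$
that fixes $w'$ preserves each $L_k$ and so lies in $C$. Therefore
$|G_0w'|\geq|A:C|=6$.

The linear map $u\otimes v\otimes r\mapsto({\rm tr}\,u)\,v\otimes r$ vanishes
on $G_0w\cup G_0w'$. It takes ${\mathcal T}$ to
$\sum_{i,k}e_{ik}\otimes e_{ki}$, an element of rank $9$ in $M\otimes M$. So
${\mathcal P}$ has at least $9$ tensors outside these two orbits, and
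$|{\mathcal P}|\geq9+6+9=24$, a contradiction. \hfill $\square$

\smallskip

\begin{center}\textbf{References}\end{center}

1. Burichenko V.P., Non-existence of a short algorithm for multiplication of
$3\times3$ matrices with group $S_4\times S_3$ // Trudy Instituta Matematiki,
30:1--2 (2022), 99--116. See also arXiv: 2211.03404.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication of
$3\times3$ matrices whose group is $S_4\times S_3$, II // Trudy Instituta
Matematiki, 31:1 (2023), 101--111. Statements are numbered as in
arXiv: 2211.04032.

3. Laderman J.D., A noncommutative algorithm for multiplying $3\times3$
matrices using 23 multiplications // Bull. Amer. Math. Soc., 82 (1976),
126--128.

4. Grochow J.A., Moore C., Matrix multiplication algorithms from group orbits
// arXiv: 1612.01527, 2016.

5. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank
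decompositions of matrix multiplication II: $3\times3$ matrices // J. Pure
Appl. Algebra, 223:8 (2019), 3205--3224. See also arXiv: 1801.00843.

\end{document}
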